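\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dm}{\delta_{\mu}}
\newcommand{\ds}{\delta_{\sigma^{2}}}
\newcommand{\ind}{\mathcal{I}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Moment Formulas for the\\ Distance-Based Two Sample $F$-Test}

\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two samples of networks can be compared by a permutation $F$-test that uses only pairwise distances. Feng, Qiu and Miao (2021) gave universal formulas for the asymptotic mean and variance of this statistic under the null hypothesis, under local alternatives, and after permutation. In this study, all of these formulas are read off from one orthogonal decomposition, which holds for every labeling of the data. The cases differ only in one scalar, the overlap between the labeling and the true groups. We also show that the formulas can fail for the ordinary moments of the ratio $F$, which may be infinite. For every metric they hold once an exponentially unlikely event is discarded, and they hold for $F$ itself if its second moment is bounded at one fixed sample size. For a fixed null distribution the last condition is also necessary.
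\end{abstract}

\noindent{\bf Key Words}: Object Data; Permutational Analysis of Variance; Hoeffding Decomposition; Local Alternatives; Convergence of Moments.

\medskip
\noindent{\bf Short Title}: Moments of the Distance-Based $F$-Test

\section{Introduction}

Networks, trees and other object data often have no convenient average, but the distance between two of them can usually be computed. The permutational analysis of variance of \citet{anderson} and \citet{mcardle} needs nothing more, and \citet{feng} adapted it to two samples of networks. Their main result (Theorem~2 of that paper) expresses the asymptotic mean and variance of the $F$-statistic, before and after permutation, through the first two moments of the squared distances.

The original proof, which its authors call highly technical, takes several sections of a supplement and passes through the mean and covariance matrix of the whole distance matrix. That supplement was not available to us, so we rely on its description in the main text. We know of no other proof. \citet{minas} approximated the permutation distribution using the exact moments of \citet{kazi}; however, those moments concern the numerator for a fixed data set. \citet{shi} found the null limit law for positive definite kernels, which neither covers all distances nor implies convergence of moments.

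Here we derive all the formulas from the single identity \eqref{eq:key}. The numerator of $F$ is a quadratic form in a unit contrast vector \citep{gower,mcardle}. Inserting the decomposition of \citet{hoeffding48} turns it into a constant plus three uncorrelated terms. Both tools are classical. The cancellation under the null hypothesis is familiar from kernel two-sample tests \citep{gretton}, and separate decompositions for within-group and between-group pairs are used, for instance, by \citet{dehling}. The saving comes from leaving the labeling arbitrary. One calculation then serves for the null, the alternative and the permuted sample, and no covariance of a permuted distance matrix is needed.

The phrase ``asymptotic moments'' has two readings, and we treat both. Theorem~\ref{thm:main} proves the formulas for the large-sample form of $F$, in which the denominator is replaced by its limit, with no added hypothesis. For the ordinary moments of the ratio, the statement of \citet{feng} is false without a further hypothesis: $E(F)$ can be infinite at every sample size. Theorem~\ref{thm:ratio} gives the corrected statement. It is an analogue of a result of \citet{jonsson} on Student's $t$-statistic. Its proof borrows from \citet{lyons} and \citet{janson} the idea that, by the triangle inequality, centering a distance improves its integrability.

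Section~\ref{sec:method} defines the statistic. Section~\ref{sec:theory} contains the assumptions, the two theorems with their proofs, and examples. Section~\ref{sec:disc} concludes.

\section{Method}\label{sec:method}

\subsection{Distance Matrix and Test Statistic}

Let $A=\{1,\dots,n_A\}$ and $B=\{n_A+1,\dots,n\}$ be two \emph{groups}, with $n=n_A+n_B$. The networks $\G_1,\dots,\G_n$ are independent, with law $P_A$ in $A$ and $P_B$ in $B$. These laws may depend on $n$, and $H_0$ states that they are equal. Let $d\ge0$ be a measurable symmetric function with $d(x,x)=0$, and put $\D_{ij}=d^2(\G_i,\G_j)$. The test statistic is $F=Q/V$, where
\begin{equation}\label{eq:F}
V=\frac{2}{n-2}\Bigg(\frac1{n_A}\sum_{\substack{i,j\in A\\ i<j}}\D_{ij}+\frac1{n_B}\sum_{\substack{i,j\in B\\ i<j}}\D_{ij}\Bigg),
\qquad
Q=\frac2n\sum_{i<j}\D_{ij}-(n-2)V .
\end{equation}
We set $F=0$ if $V=0$. The weights in $V$ sum to one.

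\subsection{Permutations as Contrasts}

For a permutation $\pi$, the permuted statistic $F_\pi=F(\pi(\D))$ is obtained by using the \emph{blocks} $\pi(A),\pi(B)$ in place of $A,B$ in \eqref{eq:F}. We omit the subscript when $\pi$ is fixed. Put
\[
u_i=\begin{cases}\sqrt{n_B/(nn_A)}, & i\in\pi(A),\\ -\sqrt{n_A/(nn_B)}, & i\in\pi(B),\end{cases}
\qquad\qquad S=\sum_{i\in A}u_i .
\]
The product $-u_iu_j$ equals $1/n$ across the blocks, and $1/n-1/n_A$ or $1/n-1/n_B$ inside them. Hence
\begin{equation}\label{eq:quad}
Q=-\sum_{i\ne j}u_iu_j\D_{ij},\qquad \sum_iu_i=0,\qquad\sum_iu_i^2=1 .
\end{equation}
The scalar $S$ measures the overlap of the blocks with the groups. We always have $S^2\le n$, and $S^2=n_An_B/n$ for the original labeling.

\section{Theoretical Properties of the Test}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

We work in the setting of \citet{feng}.
\begin{enumerate}
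\item {\bf Symmetry}: a within-group entry $\D_{ij}$, $i\ne j$, has the same law in both groups.
\item {\bf Finite moments}: a within-group entry has mean $\mu=\mu_{\rm within}$ and variance $\sigma_1^2$, and a between-group entry has mean $\mu+\dm$ and variance $\sigma_3^2$. Two entries with exactly one common index have covariance $\sigma_4^2=\sigma_2^2+\ds$ if both are between-group, and $\sigma_2^2$ otherwise.
\end{enumerate}
\citet{feng} leave the assignment of the four symbols to their supplement. The one above agrees with their formulas and their Gaussian example. The remark after Theorem~\ref{thm:main} shows that the restriction to four values can be dropped.

We let $n_A/n\to\lambda\in(0,1)$. Under $H_0$ we have $\dm=\ds=\sigma_3^2-\sigma_1^2=0$, while $H_1$ denotes a sequence of alternatives with
\begin{equation}\label{eq:local}
\sqrt n\,\dm\to c_\mu>0,\qquad \sqrt n\,\ds\to c_{\sigma^2}>0,\qquad \sigma_3^2-\sigma_1^2\to0 .
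\end{equation}
The constants $\mu>0$, $\sigma_1^2$ and $\sigma_2^2$ may also vary with $n$, provided that they and $1/\mu$ stay bounded. Thus $u_i^2=O(n^{-1})$, and the weights in $V$ are $O(n^{-2})$. All error terms below are uniform in the indices and in $\pi$, and $\|\cdot\|_p$ is the $L^p$ norm.

\subsection{Universal Asymptotic Properties of the Test Statistic}

For a statistic $T$, the formulas to be proved are
\begin{align}
E(T)&=\begin{cases}1+o(1), & \text{under }H_0,\\[2pt]
1+\dfrac{2c_\mu\lambda(1-\lambda)\sqrt n}{\mu}\,\{1+o(1)\}, &\text{under }H_1,\end{cases}\label{eq:mean}\\[4pt]
\var(T)&=\begin{cases}\dfrac{2\sigma_1^2-4\sigma_2^2}{\mu^2}+o(1), & \text{under }H_0,\\[8pt]
\dfrac{4c_{\sigma^2}\lambda(1-\lambda)\sqrt n}{\mu^2}\,\{1+o(1)\}, &\text{under }H_1,\end{cases}\label{eq:var}
\end{align}
and, under either hypothesis,
\begin{equation}\label{eq:perm}
E(T_\pi)=1+o(1),\qquad \var(T_\pi)=\frac{2\sigma_1^2-4\sigma_2^2}{\mu^2}+o(1).
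\end{equation}
The moments in \eqref{eq:perm} are taken over the data and an independent uniform permutation $\pi$.

\begin{theorem}[Universal asymptotic moments]\label{thm:main}
Under the assumptions of Section~\ref{sec:ass}, $\|V-\mu\|_2=O(n^{-1/2})$ for every labeling, so that $F=(Q/\mu)\{1+O_P(n^{-1/2})\}$. Formulas \eqref{eq:mean}--\eqref{eq:perm} hold for $T=Q/\mu$.
\end{theorem}

\begin{proof}
Fix $\pi$. We have $|E(V)-\mu|\le|\dm|$. Also $\var(V)=O(n^{-1})$, because only $O(n^3)$ pairs of entries share an index. This proves the first claim.

For $j\ne i$, the variable $E(\D_{ij}\mid\G_i)-E(\D_{ij})$ depends on $j$ only through its group. Call it $g_i$ when $j$ is in the group of $i$, and $g_i+f_i$ otherwise. Let $\chi_{ij}$ indicate that $i$ and $j$ lie in different groups, and define $h_{ij}$ by
\begin{equation}\label{eq:hoeff}
\D_{ij}=\mu+g_i+g_j+\chi_{ij}(\dm+f_i+f_j)+h_{ij}.
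\end{equation}
Then $E(h_{ij}\mid\G_i)=E(h_{ij}\mid\G_j)=0$. So the $h_{ij}$, $i<j$, are uncorrelated with each other and with all the $g$'s and $f$'s. Two entries sharing only the index $i$ are independent given $\G_i$, so Assumption~2 reads $Eg_i^2=E\{g_i(g_i+f_i)\}=\sigma_2^2$ and $E(g_i+f_i)^2=\sigma_4^2$. Therefore
\[
E(g_if_i)=0,\qquad Ef_i^2=\ds,\qquad Eh_{ij}^2=\sigma_1^2-2\sigma_2^2+o(1),
\]
the last because $Eh_{ij}^2$ is either $\sigma_1^2-2\sigma_2^2$ or $\sigma_3^2-2\sigma_4^2$.

Let $s_i=1$ on $A$ and $s_i=-1$ on $B$. Since the $u_j$ sum to zero,
\[
\sum_{j\ne i}u_j=-u_i,\qquad\sum_j\chi_{ij}u_j=-s_iS,\qquad\sum_is_iu_i=2S.
\]
Substituting \eqref{eq:hoeff} into \eqref{eq:quad} now gives
\begin{equation}\label{eq:key}
Q=\mu+2\dm S^2+\underbrace{2\sum_iu_i^2g_i}_{G}+S\cdot\underbrace{2\sum_is_iu_if_i}_{L}-\underbrace{2\sum_{i<j}u_iu_jh_{ij}}_{H}.
\end{equation}
All the random summands are centered and uncorrelated. As $\sum_iu_i^4=O(n^{-1})$ and $2\sum_{i<j}u_i^2u_j^2=1-\sum_iu_i^4$, we obtain, for every fixed $\pi$,
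\begin{equation}\label{eq:master}
E(Q)=\mu+2\dm S^2,\qquad \var(Q)=2\sigma_1^2-4\sigma_2^2+4\ds S^2+o(1).
\end{equation}

For the original labeling, $S^2=n_An_B/n\sim\lambda(1-\lambda)n$, which gives \eqref{eq:mean} and \eqref{eq:var}.

For uniform $\pi$, $S$ is the sum of $n_A$ draws without replacement from the values $u_1,\dots,u_n$. The mean of a continuous convex function of such a sum is at most its mean under sampling with replacement \citep[Theorem~4]{hoeffding63}. Hence $ES^4\le(n_A/n)\sum_iu_i^4+3(n_A/n)^2\le4$. The terms $2\dm ES^2$ in the total mean and $4\ds ES^2+4\dm^2\var(S^2)$ in the total variance therefore tend to zero, which gives \eqref{eq:perm}.
\end{proof}

\noindent{\bf Remark.} Symmetry and finite moments alone allow more than four covariance values; see Section~\ref{sec:ex}. In that case define
\[
\sigma_2^2=\frac1n\sum_iEg_i^2,\qquad \ds=\frac{n_BEf_1^2+n_AEf_n^2}{n},
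\]
which extends the earlier notation, and keep \eqref{eq:local}. Theorem~\ref{thm:main} remains true. Indeed, each $Ef_i^2$ is $O(n^{-1/2})$, hence so is $EL^2$, and $EL^2=4\ds$ for the original labeling. The new cross term $2S\,E(GL)$ is $O(n^{-1/4})$ by the Cauchy--Schwarz inequality. Finally $Eh_{ij}^2=\sigma_1^2-Eg_i^2-Eg_j^2+o(1)$, so $EH^2=2\sigma_1^2-4\sum_iu_i^2Eg_i^2+o(1)$. The last sum is bounded, equals $\sigma_2^2$ under $H_0$, and has average $\sigma_2^2$ over $\pi$. The proof of Theorem~\ref{thm:ratio} below needs no change.

\subsection{Ordinary Moments of the Ratio}

We now keep the random denominator. For fixed $k_A,k_B$, a \emph{subsample} $I$ consists of two disjoint sets of $k_A$ and $k_B$ indices. Let $F_I$ be the statistic \eqref{eq:F} computed from these two sets alone. The condition that excludes infinite moments is
\begin{equation}\label{eq:N}
\max_I E(F_I^2)=O(1)\quad\text{for some fixed }k_A,k_B\ge4 .
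\end{equation}
Under $H_0$ with a fixed law, \eqref{eq:N} says only that $F$ has finite variance for one such pair of sample sizes. It is then necessary for \eqref{eq:var} to hold with $T=F$.

\begin{theorem}[Moments of the ratio]\label{thm:ratio}
In the setting of Theorem~\ref{thm:main}, suppose that $d$ satisfies the triangle inequality, or else that $E\D_{ij}^4=O(1)$. Then $P(V<\mu/2)=O(e^{-cn})$ for some $c>0$, and \eqref{eq:mean}--\eqref{eq:perm} hold for $T=F\,\ind\{V\ge\mu/2\}$. Under \eqref{eq:N} they also hold for $T=F$.
\end{theorem}

\begin{proof}
\emph{Fourth moments.} We claim that $\|f_i\|_4$ and $\|h_{ij}\|_4$ are bounded. Each of $f_i,h_{ij}$ is a signed sum of four conditional expectations of entries of $\D$, so this is clear if $E\D_{ij}^4=O(1)$. In the other case, put $r_i=d(\G_i,x_0)$. Averaging over $x_0\sim P_A$ shows that, for each $n$, the point $x_0$ can be chosen with $Er_1^4+Er_n^4\le E\D_{12}^2+E\D_{1n}^2=O(1)$. Replacing $\D_{ij}$ by $\D_{ij}-r_i^2-r_j^2$ changes neither $f_i$ nor $h_{ij}$. The triangle inequality gives $|\D_{ij}-r_i^2-r_j^2|\le2r_ir_j$, which is bounded in $L^4$ by independence. This proves the claim.

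Fix $\pi$. By independence,
\[
EL^4\le16\sum_iu_i^4Ef_i^4+3(EL^2)^2=O(n^{-1}).
\]
In the expansion of $EH^4$, a term vanishes if some index occurs only once. This leaves $O(n^4)$ terms of size $O(n^{-4})$, so $EH^4=O(1)$.

\emph{Typical denominators.} Write $F\,\ind\{V\ge\mu/2\}-Q/\mu=QR$, where $R=V^{-1}-\mu^{-1}$ if $V\ge\mu/2$ and $R=-\mu^{-1}$ otherwise. Then $|R|\le\min(\mu^{-1},2\mu^{-2}|V-\mu|)$, so $\|R\|_2=O(n^{-1/2})$ and $\|R\|_4=O(n^{-1/4})$. By \eqref{eq:key} and $S^2\le n$,
\begin{align*}
\|QR\|_2&\le|\mu+2\dm S^2|\,\|R\|_2+\mu^{-1}\|G\|_2+\big(|S|\,\|L\|_4+\|H\|_4\big)\|R\|_4\\
&=O\big(n^{-1/4}+|S|n^{-1/2}\big).
\end{align*}
For the original labeling under $H_1$ this is $O(1)$, whereas $Q$ has mean of order $n^{1/2}$ and standard deviation of order $n^{1/4}$. For uniform $\pi$ the mean square error tends to zero, since $ES^2\le2$. Under $H_0$ the original and permuted statistics have the same law. Thus all the formulas pass from $Q/\mu$ to $F\,\ind\{V\ge\mu/2\}$.

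\emph{Small denominators.} Fix $\pi$ and a set $I$ of boundedly many indices, possibly empty. Obtain $W_I\le V$ from $V$ by deleting the terms that involve $I$ and replacing each other $\D_{ij}$ by $\min(\D_{ij},\tau)$. The deleted weight is $O(n^{-1})$, and $E(\D_{ij}-\tau)_+\le E\D_{ij}^2/\tau$. So for a large constant $\tau$ and all large $n$ we have $EW_I\ge3\mu/4$. Changing one network changes $W_I$ by $O(n^{-1})$. If a function $W$ of $n$ independent variables changes by at most $b$ when one of them is changed, then $P(W\le EW-t)\le\exp\{-2t^2/(nb^2)\}$ for $t>0$ \citep{mcdiarmid}. Hence
\[
P(V<\mu/2)\le P(W_I<\mu/2)=O(e^{-cn}).
\]

Assume \eqref{eq:N}, put $k=k_A+k_B$, and let $I$ range over the at most $n^k$ subsamples whose two sets lie in $\pi(A)$ and $\pi(B)$ respectively. Let $M$ be the largest entry of $\D$, and $m$ the largest entry inside a block. If $V>0$, then $m>0$, $|Q|\le nM$ and $V\ge m/n^2$, so $|F|\le n^3M/m$. Some $I$ contains both maximizing pairs, and for it \eqref{eq:F} gives $F_I+k-2\ge2M/(km)$. Thus $|F|\le kn^3\max_I(|F_I|+k)$ always. As $F_I$ and $W_I$ are independent,
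\[
E\big(F^2\,\ind\{V<\mu/2\}\big)\le k^2n^6\sum_IE(|F_I|+k)^2\,P(W_I<\mu/2)=O(n^{k+6}e^{-cn}).
\]
This tends to zero uniformly in $\pi$, so the formulas hold for $F$.
\end{proof}

Condition \eqref{eq:N} is automatic for unweighted networks on a fixed node set, because $F_I$ then takes finitely many values. It also holds if $E\D_{12}^{-2/\ell}=O(1)$ for some integer $\ell\ge1$. To see this, take $k_A=k_B=2\ell+4$. For any $i,j$, the first set of $I$ contains $\ell$ disjoint within-group pairs that avoid $i$ and $j$. The denominator $V_I$ of $F_I$ is at least a constant times the geometric mean of their entries. Independence then gives $E(\D_{ij}/V_I)^2\le C\,E\D_{ij}^2\,(E\D_{12}^{-2/\ell})^\ell=O(1)$, and \eqref{eq:N} follows.

\subsection{Examples}\label{sec:ex}

\noindent{\bf The Euclidean distance.} Let $Z_i\in\mathbb R^v$ be i.i.d.\ and centered, with finite fourth moment. We observe $X_i=Z_i$ in $A$ and $X_i=Z_i+\theta$ in $B$, and take $\D_{ij}=|X_i-X_j|^2$. Then
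\[
\dm=|\theta|^2,\qquad g_i=|Z_i|^2-E|Z_i|^2,\qquad f_i=-2s_i\theta^{\top}Z_i,\qquad h_{ij}=-2Z_i^{\top}Z_j .
\]
If $Z_i$ is symmetric, then $E(g_if_i)=0$ and Assumption~2 holds. If $v=1$, $\theta\ne0$ and $EZ_i^3\ne0$, the remark after Theorem~\ref{thm:main} is needed. For standard normal $Z_i$ we get $\mu=\sigma_2^2=2v$, $\sigma_1^2=8v$ and $\ds=4|\theta|^2$. With $\nu=n_An_B|\theta|^2/n$, \eqref{eq:master} gives $Q/\mu$ the mean $1+\nu/v$ and the variance $(2v+4\nu)/v^2+o(1)$. These are the moments of $\chi_v^2(\nu)/v$, the approximation found by \citet{feng}.

\medskip
\noindent{\bf Condition \eqref{eq:N} cannot be omitted.} In the same model let $v=1$ and $Z_i=\xi_i(1+e^{-1/U_i})$, with independent fair signs $\xi_i$ and uniform variables $U_i$ on $(0,1)$. Take $\theta=0$ for $H_0$ or $\theta=n^{-1/4}$ for $H_1$. One may regard $3+X_i$ as the weight of a network with one edge. The data are bounded, $d$ is a metric, and all assumptions of Section~\ref{sec:ass} hold. For $0<t<1/e$, consider the event that $Z_i\in[-1-t,-1]$ throughout $A$ and $Z_i\in[1,1+t]$ throughout $B$. It has probability $\{2\log(1/t)\}^{-n}$. On it, $0<V\le t^2$ almost surely and $Q=2(\sum_iu_iX_i)^2\ge1$. Since $F\ge0$,
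\[
E(F)\ge t^{-2}\{2\log(1/t)\}^{-n}.
\]
Letting $t\to0$ shows that $E(F)=\infty$ at every sample size.

\medskip
\noindent{\bf Second moments do not suffice for a non-metric.} Let $t_i\ge1$ be i.i.d.\ with $P(t_i>x)=x^{-9/4}$, and let $y_i=(n^{-1/2}+\xi_it_i\ind\{t_i>n^2\})/2$, with independent fair signs $\xi_i$. An observation records $t_i$, $y_i$ and its group. For $i\ne j$ put
\[
\D_{ij}=t_i+t_j+\chi_{ij}(y_i+y_j).
\]
The assumptions of Section~\ref{sec:ass} hold with $c_\mu=1$ and $c_{\sigma^2}=9/4$. Since $\D_{ij}/(t_i+t_j)\in[1/2,2]$, we have the deterministic bounds $F_I=O(1)$ and $F=O(n)$. In particular \eqref{eq:N} holds. Outside an event of probability at most $n^{-7/2}$, $F$ equals
\[
F'=\frac{2\dm S^2}{V}+\frac{2\sum_iu_i^2t_i}{V}.
\]
Here $V\ge n^{-1}\sum_it_i\ge1$. So the second term is bounded, and the first is $O(\sqrt n)$ with variance $O(n)\|V-\mu\|_2^2=O(1)$. It follows that $\|F-F'\|_2\to0$ and $\var(F)=O(1)$, contrary to \eqref{eq:var}.

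\section{Conclusion and Discussion}\label{sec:disc}

The moment formulas of \citet{feng} are instances of the two equations in \eqref{eq:master}. A group difference enters there only through $\dm S^2$ and $\ds S^2$. The original labeling has $S^2$ of order $n$ and amplifies the difference, while a random labeling has $S^2$ of order one and loses it. This is why the permuted statistic has the null moments under both hypotheses.

The same decomposition controls the ordinary moments of $F$, and the examples show that neither hypothesis added in Theorem~\ref{thm:ratio} can simply be removed. Both hold for unweighted networks on a fixed node set with any distance, including the Quotient Ipsen--Mikhailov distance of \citet{feng}. We have shown \eqref{eq:N} to be necessary only for a fixed null distribution. For laws that change with $n$, the proof allows its left side to grow subexponentially.

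\begin{thebibliography}{99}

\bibitem[Anderson(2001)]{anderson}
Anderson, M. J. (2001), ``A new method for non-parametric multivariate analysis of variance,'' \emph{Austral Ecology}, 26, 32--46.

\bibitem[Dehling et~al.(2026)]{dehling}
Dehling, H., Vogel, D., and Wendler, M. (2026), ``First versus full or first versus last: U-statistic change-point tests under fixed and local alternatives,'' arXiv:2602.16789.

\bibitem[Feng et~al.(2021)]{feng}
Feng, H., Qiu, X., and Miao, H. (2021), ``Hypothesis testing for two sample comparison of network data,'' arXiv:2106.13931.

\bibitem[Gower(1966)]{gower}
Gower, J. C. (1966), ``Some distance properties of latent root and vector methods used in multivariate analysis,'' \emph{Biometrika}, 53, 325--338.

\bibitem[Gretton et~al.(2012)]{gretton}
Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B., and Smola, A. (2012), ``A kernel two-sample test,'' \emph{Journal of Machine Learning Research}, 13, 723--773.

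\bibitem[Hoeffding(1948)]{hoeffding48}
Hoeffding, W. (1948), ``A class of statistics with asymptotically normal distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Hoeffding(1963)]{hoeffding63}
Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Janson(2019)]{janson}
Janson, S. (2019), ``On distance covariance in metric and Hilbert spaces,'' arXiv:1910.13358.

\bibitem[Jonsson(2011)]{jonsson}
Jonsson, F. (2011), ``On the heavy-tailedness of Student's $t$-statistic,'' \emph{Bernoulli}, 17, 276--289.

\bibitem[Kazi-Aoual et~al.(1995)]{kazi}
Kazi-Aoual, F., Hitier, S., Sabatier, R., and Lebreton, J.-D. (1995), ``Refined approximations to permutation tests for multivariate inference,'' \emph{Computational Statistics and Data Analysis}, 20, 643--656.

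\bibitem[Lyons(2013)]{lyons}
Lyons, R. (2013), ``Distance covariance in metric spaces,'' \emph{Annals of Probability}, 41, 3284--3305.

\bibitem[McArdle and Anderson(2001)]{mcardle}
McArdle, B. H., and Anderson, M. J. (2001), ``Fitting multivariate models to community data: a comment on distance-based redundancy analysis,'' \emph{Ecology}, 82, 290--297.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C. (1989), ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics, 1989}, Cambridge University Press, 148--188.

\bibitem[Minas and Montana(2012)]{minas}
Minas, C., and Montana, G. (2012), ``Distance-based analysis of variance: approximate inference and an application to genome-wide association studies,'' arXiv:1205.2417.

\bibitem[Shi et~al.(2021)]{shi}
Shi, Y., Zhang, W., Liu, A., and Li, Q. (2021), ``Distance-based regression analysis for measuring associations,'' arXiv:2105.10145.

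\end{thebibliography}

\end{document}
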